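\documentclass{article}
\usepackage[total={6in,8in}]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}_{\sigma,\mu}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{On the Universality of Random Features:\\
A Short Proof by Antiderivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the universality theorem of Sun,
Gilbert and Tewari: under their growth and moment conditions, a continuous
non-polynomial activation and a fully supported weight distribution induce a
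reproducing kernel Hilbert space (RKHS) that is dense in the continuous
functions. The original proof reduces the claim by duality to the universal
approximation theorem for neural networks. We use neither duality nor that
theorem. To obtain a monomial of degree $n$, we take an $n$-th antiderivative
of the activation and compare its derivatives in the bias with its derivatives
in the weights. No mollifier, Baire category argument or Fourier transform is
involved, and the only approximation result quoted is that of Weierstrass.
We also show that the same argument covers ReLU features on ellipsoids, weight
distributions with small support, and finite samples of features.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The random features method of \citet{Rahimi2007} replaces a kernel machine by
a linear model on randomly drawn basis functions. When the basis functions are
the nodes
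\[
  x\mapsto\sigma(w\cdot x+b)\,,
\]
with $(w,b)$ drawn from a distribution $\mu$, the model is a shallow neural
network whose inner weights are frozen. Its infinite-width version is an RKHS
$\Hs$. The main theorem of \citet[Theorem~1]{Sun2018} says that, under growth
and moment conditions, $\Hs$ is dense in the continuous functions whenever
$\mu$ has full support and $\sigma$ is continuous and not a polynomial.

Their proof uses the criterion of \citet{Micchelli2006}, which rests on the
Hahn--Banach and Riesz theorems. By Fubini's theorem, a measure that
annihilates $\Hs$ annihilates every node. The universal approximation theorem
of \citet{Leshno1993} is then quoted to show that the measure is zero. The
hypothesis that $\sigma$ is not a polynomial enters only through this
citation. So we ask: \emph{can the density of $\Hs$ be read off directly from
the fact that $\sigma$ is not a polynomial?}

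For smooth $\sigma$ the mechanism is well known. Differentiating a node $n$
times in $w$ at $w=0$ gives a monomial multiplied by $\sigma^{(n)}(b)$, and
polynomials are dense. We take this idea from \citet{Leshno1993}, in the
multivariate form used by \citet{Siegel2020}. The difficulty is that a
continuous $\sigma$ need not have any derivatives.

The usual remedy is to pass to a convolution $\sigma*\varphi$. One must then
show that the nodes of $\sigma*\varphi$ can be approximated using those of
$\sigma$, and that smoothing has not destroyed the hypothesis on $\sigma$.
For the second point, \citet{Leshno1993} use Baire's theorem, as does the
recent book of \citet{Petersen2024}. \citet[Section~3]{Pinkus1999}, who traces
the univariate result to \citet{Schwartz1944}, lets $\varphi$ run through an
approximate identity and passes to the limit among polynomials of bounded
degree. \citet[Section~2]{Siegel2020} take a Gaussian $\varphi$ and use the
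structure of tempered distributions supported at a point. The last two proofs
are the simplest we know, and they are the closest to ours. Another route
combines duality with the distributional Fourier transform of $\sigma$
\citep{Chen1995}. The elementary proofs of \citet{Park2022} and
\citet{Monico2024} concern weaker statements, for analytic activations and for
three hidden layers respectively.

We work with an antiderivative $S$ of order $n$ in place of a convolution.
It has exactly the smoothness needed for monomials of degree $n$, and
differentiating it $n$ times gives back $\sigma$ itself. Hence the hypothesis
on $\sigma$ never has to be transferred to another function. Nor do we have to
approximate the nodes of $S$. It is enough that, modulo the closure of $\Hs$,
they depend polynomially on the bias. Smoothing by repeated integration is a
classical device, familiar from Steklov means and Peano kernels. To our
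knowledge the argument built on it here is new.

The contents of this paper can be listed as follows.
\begin{enumerate}
  \item We prove the theorem of \citet{Sun2018} under its original hypotheses
  (Theorem~\ref{thm:main}). The proof takes less than a page, including the
  part previously supplied by \citet{Leshno1993}.
  \item We obtain from the same lines their result for ReLU features, and a
  version in which the support of $\mu$ may be arbitrarily small
  (Proposition~\ref{prop:support}).
  \item We recover their result on finitely many sampled features, in the
  uniform norm and without their admissibility assumption
  (Corollary~\ref{cor:sample}).
\end{enumerate}
The results of \citet{Sun2018} on consistency and depth separation are not
treated here.

Section~\ref{sec:prelim} fixes the notation and recalls the calculus we need.
Section~\ref{sec:universality} states the results and explains the argument.
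Complete proofs are in Appendices~\ref{app:main} and~\ref{app:further}.

\section{Preliminaries on Random Features and Calculus}
\label{sec:prelim}

Let $\X\subset\R^d$ be compact, with $|x|\le r$ on $\X$. The space $C(\X)$ of
real continuous functions carries the supremum norm $\|\cdot\|_\infty$, and its
dense subsets are called \emph{universal}. The Weierstrass theorem states that
the polynomials in $x_1,\dots,x_d$ are universal. We write
$x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ and
$\partial_w^\alpha=\partial_{w_1}^{\alpha_1}\cdots\partial_{w_d}^{\alpha_d}$.

As in \citet[Section~2]{Sun2018}, the activation $\sigma:\R\to\R$ is always
continuous. The \emph{node} with parameter $\omega=(w,b)\in\R^d\times\R$ is
$\sigma_\omega(x)=\sigma(w\cdot x+b)$. Since $\sigma$ is uniformly continuous
on bounded sets, the map $\omega\mapsto\sigma_\omega$ is continuous from
$\R^{d+1}$ to $C(\X)$.

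Let $\mu$ be a Borel probability measure on $\R^{d+1}$. Its support $\supp\mu$
consists of the points all of whose neighborhoods have positive measure. This
set is closed, so it is dense only when it is all of $\R^{d+1}$. The growth
and moment conditions are that, for some $K,M\ge0$ and some integer $k\ge0$,
\begin{equation}
  \label{eq:growth}
  |\sigma(z)|\le K|z|^k+M\quad(z\in\R)
  \qquad\text{and}\qquad
  \int|\omega|^{2k}\dd\mu(\omega)<\infty\,.
\end{equation}
The RKHS $\Hs$ of the kernel
$\int\sigma_\omega(x)\sigma_\omega(x')\dd\mu(\omega)$ is then the vector space
of the functions
\[
  f_g(x)=\int\sigma_\omega(x)\,g(\omega)\dd\mu(\omega)\,,
  \qquad g\in L^2(\mu)\,.
\]
Its Hilbert norm will play no role.

We use two standard facts about derivatives of functions with values in a
normed space.
\begin{enumerate}
  \item[(C1)] If $T\in C^1(\R)$ and $u,v\in C(\X)$, then $t\mapsto T(u+tv)$ is
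  differentiable in the norm of $C(\X)$, with derivative $v\,T'(u+tv)$.
  Indeed, the difference quotient with step $h$ takes the value
  $v(x)\,T'\bigl(u(x)+(t+\theta h)v(x)\bigr)$ at $x$, for some
  $\theta\in(0,1)$, and $T'$ is uniformly continuous on bounded sets.
  Derivatives also commute with bounded linear maps, such as multiplication by
  a fixed element of $C(\X)$ or the quotient map by a closed subspace.
  \item[(C2)] If $P$ maps an open interval to a normed space and $P^{(n)}=0$,
  then $P$ is a polynomial of degree less than $n$ with coefficients in that
  space. For $n=1$ this is the mean value inequality
  \citep[Chapter~VIII]{Dieudonne1960}, and the general case follows by
  induction.
\end{enumerate}
By convention, empty sums and polynomials of degree less than $0$ are zero.

\section{Universality of the RKHS and of Sampled Features}
\label{sec:universality}

We begin with the main statement, which is Theorem~1 of \citet{Sun2018}.

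\begin{theorem}
  \label{thm:main}
  Let $\sigma$ be continuous and not a polynomial, let $\supp\mu=\R^{d+1}$,
  and suppose that \eqref{eq:growth} holds. Then $\Hs$ is a dense subspace of
  $C(\X)$.
\end{theorem}

The argument runs as follows. Averages of nodes over small balls belong to
$\Hs$, so its closure $V$ contains every node. Given a monomial $x^\alpha$ of
degree $n$, choose $S$ with $S^{(n)}=\sigma$. Then
\[
  \partial_b^n\,S(w\cdot x+b)=\sigma(w\cdot x+b)
  \qquad\text{and}\qquad
  \partial_w^\alpha\big|_{w=0}\,S(w\cdot x+b)=\sigma(b)\,x^\alpha\,.
\]
By the first identity, $S(w\cdot x+b)$ is, modulo $V$, a polynomial in $b$ of
degree less than $n$. Differentiation in $w$ preserves this property. By the
second identity, $\sigma(b)\,x^\alpha$ is therefore a polynomial in $b$ modulo
$V$. Since $\sigma$ is not a polynomial, $x^\alpha$ lies in $V$.
Appendix~\ref{app:main} writes this out.

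Only small weights $w$ and an interval of biases take part in the argument.
Moreover, for $\mathrm{ReLU}(z)=\max(0,z)$, one node determines all the nodes
on its ray. Both observations allow a smaller support.

\begin{proposition}
  \label{prop:support}
  Theorem~\ref{thm:main} remains true when the hypothesis $\supp\mu=\R^{d+1}$
  is replaced by either of the following.
  \begin{enumerate}
    \item[(a)] $\supp\mu\supset U\times I$, where $U$ is an open neighborhood
    of $0$ in $\R^d$ and $I$ is an open interval on which $\sigma$ does not
    coincide with a polynomial.
    \item[(b)] $\sigma=\mathrm{ReLU}$, and every nonzero $\omega\in\R^{d+1}$
    has a positive multiple in $\supp\mu$.
  \end{enumerate}
\end{proposition}

Part (a) is the RKHS counterpart of the theorem of \citet{Hornik1993} on
networks with small weights. Part (b) contains Proposition~1 of
\citet{Sun2018}, in which the support is an ellipsoid centered at the origin.
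In that case \eqref{eq:growth} holds automatically.

We now turn to finitely many features. Let $\omega_1,\omega_2,\dots$ be
independent samples from $\mu$, and let $E_N$ be the span of
$\sigma_{\omega_1},\dots,\sigma_{\omega_N}$.

\begin{definition}
  \label{def:sample}
  The pair $(\sigma,\mu)$ is \emph{uniformly universal} if, for each
  $f\in C(\X)$ and $\epsilon,\delta>0$, there is an $N$ for which
  $\inf_{h\in E_N}\|f-h\|_\infty<\epsilon$ with probability greater than
  $1-\delta$.
\end{definition}

\begin{corollary}
  \label{cor:sample}
  Let $\sigma$ be continuous and not a polynomial. Suppose that
  $\supp\mu=\R^{d+1}$, or that (a) or (b) holds. Then $\bigcup_N E_N$ is almost
  surely dense in $C(\X)$, and $(\sigma,\mu)$ is uniformly universal.
  Condition \eqref{eq:growth} is not required.
\end{corollary}

Corollary~1 of \citet{Sun2018}, which extends work of \citet{Huang2006},
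measures the error in $L^2(\mathbb{P})$ for a data distribution $\mathbb{P}$.
It assumes \eqref{eq:growth} and an admissibility condition on the kernel
operator. It follows from Corollary~\ref{cor:sample}, because the supremum norm
dominates the $L^2(\mathbb{P})$ norm. We claim no novelty for the passage from
deterministic to sampled nodes; see \citet{Neufeld2023} for general results of
this kind in Banach spaces.

\section{Conclusion}

Universality of random features follows from computing two derivatives of the
single function $S(w\cdot x+b)$. The growth and moment conditions serve only to
make $\Hs$ a space of continuous functions, and the support condition serves
only to place the nodes in its closure. The hypothesis that $\sigma$ is not a
polynomial is used once, to say that $\sigma$ differs somewhere from an
interpolating polynomial. Applied to the closed span of all nodes, the same
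argument also proves the theorem of \citet{Leshno1993} for continuous
activations.

\clearpage
\appendix

\section{Proof of Universality of the RKHS}
\label{app:main}

We first prove a lemma on closed subspaces. Theorem~\ref{thm:main} needs only
the case $U=\R^d$, $I=\R$.

\begin{lemma}
  \label{lem:key}
  Let $U$ be an open neighborhood of $0$ in $\R^d$, and let $I$ be an open
  interval on which the continuous function $\sigma$ does not coincide with a
  polynomial. If a closed subspace $V\subset C(\X)$ contains $\sigma_\omega$
  for all $\omega\in U\times I$, then $V=C(\X)$.
\end{lemma}

\begin{proof}
  Write $[f]$ for the class of $f$ in the normed space $C(\X)/V$. By the
  Weierstrass theorem, it suffices to show that $[x^\alpha]=0$ for each
  monomial $x^\alpha$. Let $n\ge0$ be its degree, choose $S\in C^n(\R)$ with
  $S^{(n)}=\sigma$, and put
  \[
    F(w,b)=[\,x\mapsto S(w\cdot x+b)\,]\,,\qquad (w,b)\in U\times I\,.
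  \]
  Applying the chain rule (C1) $n$ times gives
  \begin{equation}
    \label{eq:two}
    \partial_b^nF(w,b)=[\sigma_{(w,b)}]=0
    \qquad\text{and}\qquad
    \partial_w^\alpha F(0,b)=\sigma(b)\,[x^\alpha]\,.
  \end{equation}
  By the first identity and (C2), $F(w,\cdot)$ is a polynomial of degree less
  than $n$. Fix distinct points $b_1,\dots,b_n\in I$, and let
  $\ell_j(b)=\prod_{i\ne j}(b-b_i)/(b_j-b_i)$. Lagrange's interpolation formula
  gives
  \[
    F(w,b)=\sum_{j=1}^n\ell_j(b)\,F(w,b_j)\,,\qquad (w,b)\in U\times I\,.
  \]
  Apply $\partial_w^\alpha$ at $w=0$. By the second identity in \eqref{eq:two},
  \[
    \Bigl(\sigma(b)-\sum_{j=1}^n\ell_j(b)\,\sigma(b_j)\Bigr)\,[x^\alpha]=0
    \qquad\text{for all } b\in I\,.
  \]
  Since $\sigma$ is not a polynomial on $I$, the scalar factor is nonzero for
  some $b\in I$. Hence $[x^\alpha]=0$.
\end{proof}

\begin{theorem*}[\ref{thm:main}]
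  Let $\sigma$ be continuous and not a polynomial, let $\supp\mu=\R^{d+1}$,
  and suppose that \eqref{eq:growth} holds. Then $\Hs$ is a dense subspace of
  $C(\X)$.
\end{theorem*}

\begin{proof}
  For $x\in\X$ we have $|\sigma_\omega(x)|\le K(r^2+1)^{k/2}|\omega|^k+M$.
  This bound is independent of $x$ and lies in $L^2(\mu)$, so its product with
  any $g\in L^2(\mu)$ is integrable. By dominated convergence, every $f_g$ is
  continuous.

  Let $V$ be the closure of $\Hs$ in $C(\X)$. For a ball $B$ centered at a
  point $\omega\in\supp\mu$, the function $g=\mathbf{1}_B/\mu(B)$ lies in
  $L^2(\mu)$, and
  \[
    \|f_g-\sigma_\omega\|_\infty
    \le\sup_{\omega'\in B}\|\sigma_{\omega'}-\sigma_\omega\|_\infty\,.
  \]
  The right side tends to $0$ with the radius of $B$. Therefore
  \begin{equation}
    \label{eq:nodes}
    \sigma_\omega\in V\qquad\text{for all }\omega\in\supp\mu\,.
  \end{equation}
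  As $\supp\mu=\R^{d+1}$, Lemma~\ref{lem:key} gives $V=C(\X)$.
\end{proof}

\section{Proof of the Results on Smaller Supports and Sampled Features}
\label{app:further}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
  Up to \eqref{eq:nodes}, the proof of Theorem~\ref{thm:main} makes no
  assumption on the support. So it is enough to show that any closed subspace
  $V$ satisfying \eqref{eq:nodes} equals $C(\X)$. In case (a) this is
  Lemma~\ref{lem:key}. In case (b) we have $\sigma_0=0$ and
  $\sigma_{c\omega}=c\,\sigma_\omega$ for $c>0$. Hence $V$ contains every node,
  and Lemma~\ref{lem:key} applies with $U=\R^d$ and $I=\R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
  A ball $B$ with $\mu(B)>0$ is missed by the first $N$ samples with
  probability $(1-\mu(B))^N$, which tends to $0$. Apply this to the countably
  many such balls with rational center and radius. It follows that, almost
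  surely, every point of $\supp\mu$ lies in the closure of
  $\{\omega_1,\omega_2,\dots\}$. On this event the closure $V$ of
  $\bigcup_N E_N$ satisfies \eqref{eq:nodes}, because
  $\omega\mapsto\sigma_\omega$ is continuous. The preceding proofs show that,
  under each of the three support hypotheses, such a closed subspace is all of
  $C(\X)$.

  Now fix $f\in C(\X)$ and let $e_N=\inf_{h\in E_N}\|f-h\|_\infty$. This is an
  infimum of continuous functions of $(\omega_1,\dots,\omega_N)$, so it is
  measurable. The spaces $E_N$ increase and their union is almost surely dense.
  Thus $e_N\to0$ almost surely, and hence in probability, which gives
  Definition~\ref{def:sample}.
\end{proof}

\end{document}
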